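# Exact Copula Flows: Uniform Marginals and a Tractable Likelihood in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A copula flow should describe dependence without disturbing the marginals, but its own marginals are only approximately uniform. Wiese, Knobloch and Korn left open how to correct this. We solve the problem in every dimension while keeping exact sampling and an exact likelihood. First, we turn any triangular flow into an equally smooth flow whose marginals are exactly uniform for every parameter value. It costs $N$ passes through the original flow and converges to its copula, at rate $\tilde O(N^{-1/2})$ under a weighted gradient condition. A refinement also reproduces the tail dependence exactly. Second, we correct arbitrary flows, such as Real NVPs, given only as black boxes. In dimension $d$, at resolution $m$ and accuracy $\varepsilon$, this takes $O(m\varepsilon^{-2}\log d)$ passes. We prove a matching lower bound for $d\ge\varepsilon^{-2}$.

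## 1 Introduction

Lipschitz generators cannot produce tails much heavier than those of their noise. Wiese, Knobloch and Korn [22] proved this and proposed *copula and marginal flows* (CM flows) as a remedy. A copula flow $h$ transforms a uniform vector $U$ on the unit cube. Each coordinate then passes through a marginal flow, a quantile function into which a prescribed tail has been built. The prescribed marginals are obtained provided that

$$\mathbb P(h_i(U)\le x)=x\qquad\text{for all }x\in(0,1),\ i=1,\dots,d. \tag{1}$$

Training gives (1) only approximately, and an absolute error of $10^{-3}$ says nothing about an event of probability $10^{-6}$. In [22], property (1) is secured for one coordinate of a bivariate flow by leaving that coordinate unchanged. The correction of the marginals is posed there as the main open problem.

The obvious repair is to compose each coordinate with its own cumulative distribution function (CDF). These CDFs are high-dimensional integrals. Evaluating them exactly can take exponentially many passes through the flow (Remark 15), and inserting a Monte Carlo estimate loses (1) again.

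We show that the integrals are not needed. We partition the latent cube into finite sets, called *orbits*, and enforce (1) on each orbit separately. The orbit of a point can be recovered from the point itself, so the corrected map remains invertible. A typical orbit resembles a random sample, so the correction preserves the dependence.

## 2 Main Results

Throughout, $d\ge2$, $I=(0,1)$, $U$ is uniform on $I^d$, and $\operatorname{TV}(p,q)=\int(p-q)_+$. The letter $C$ denotes absolute constants. Each construction uses a *design*, a list of shifts drawn once, independently of the flow, and then frozen. Exactness holds for every design. The error bounds are expectations $\mathbb E$ over the design.

### 2.1 Exact Marginals and Exact Joint Tails

Let $g$ be a triangular, or autoregressive, flow (Definition 6), and let $G_i$ be the CDF of $g_i(U)$. The copula of $g$ is the law of

$$X^*=\big(G_1(g_1(U)),\dots,G_d(g_d(U))\big).$$

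For $c\in C^1(I^d)$ put

$$S(c)=\sum_{i=1}^d\int_{I^d}w(x_i)\,|\partial_ic(x)|\,dx,\qquad w(t)=\sqrt{t(1-t)}.$$

**Theorem 1.** *Let $g$ be a triangular flow of class $C^r$, let $c$ be the density of $X^*$, and let $N\ge2$. The orbit flow $h$ of Definition 9 and the density $q$ of $h(U)$ have the following properties.*

1. *For every design, $h$ is a $C^r$ diffeomorphism of $I^d$ that satisfies (1). If $g$ is jointly $C^r$ in its input and parameters, so is $h$.*
2. *Each of $h$, $h^{-1}$ and $q$ is evaluated with $N$ calls to $g$.*
3. *$\mathbb E\operatorname{TV}(q,c)\to0$ as $N\to\infty$. If $c\in C^1(I^d)$, then*
$$\mathbb E\operatorname{TV}(q,c)\le C\,(d+S(c))\sqrt{\frac{\log(dN)}N}.$$

Nothing is assumed about the marginals of $g$. For $r\ge2$ one can therefore train $h$ by gradient ascent on its likelihood, and every iterate is a copula.

**Corollary 2.** *A CM flow built on an orbit flow has exactly the marginals specified by its marginal flows. If a class of triangular flows is dense in total variation among densities on $\mathbb R^d$, then its orbit flows are dense among copula densities.*

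An orbit flow has a bounded density and hence no tail dependence. Using larger orbits for more extreme outputs removes this restriction.

**Theorem 3.** *Let $g$ be a triangular flow, $N\ge16$ and $4/N\le\delta\le1/4$. Section 5 constructs a triangular bijection $h^\infty$ between subsets of $I^d$ of full measure, with the following properties for $X=h^\infty(U)$.*

1. *For every design, $h^\infty$ satisfies (1), and the law of $X$ is within $2d\delta+1/N$ of $q$ in total variation.*
2. *Let $s=\min_i\min(x_i,1-x_i)$. Generating a sample that lands at $x$, or evaluating the density at $x$, takes $N$ calls if $s\ge\delta$ and at most $(2N\delta/s)\log_2^3(4\delta/s)$ calls otherwise.*
3. *Let $\Delta_i(s)$ be the probability that exactly one of $X_i,X_i^*$ is at most $s$. Then*
$$\mathbb E\,\Delta_i(s)\le\frac{C\,s}{\sqrt{N\delta}\;\log_2^{3/2}(2\delta/s)}\qquad(0<s<\delta).$$
*For almost every design, $\Delta_i(s)=o(s)$ as $s\to0$. The same holds in the upper tail.*

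Consider any event formed from the conditions $X_i\le sa_i$ and $X_i>1-sb_i$, for fixed $a,b$. By part 3, its probability agrees with that under $X^*$ up to $o(s)$. Hence every tail dependence coefficient, tail copula and extreme value limit that exists for $X^*$ exists for $X$ and is *equal* to it.

### 2.2 The Price of Exactness for Arbitrary Flows

A *flow on the cube* is a bijection $g$ of $I^d$ that restricts to a $C^1$ diffeomorphism between two open sets of full measure. The copula flows of [22], which are Real NVPs [5] conjugated by a sigmoid, are examples. Here a call returns $g$ or $g^{-1}$, and if requested its Jacobian, at one point.

A density is a *histogram* if it is constant on the $m^d$ grid cells of side $1/m$. We write $c^{[m]}$ for the histogram with the same cell masses as $c$.

**Theorem 4.** *Let $m\ge2$, $0<\varepsilon\le1$ and $N=\lceil25m\varepsilon^{-2}\log(d+1)\rceil$. Let the precision $R$ be a multiple of $mN$. Any flow $g$ on the cube, with density $p$, can be turned into a piecewise affine bijection $h$ of $[0,1)^d$, with density $q>0$, such that:*

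1. *$h$ satisfies (1) for every $g$, every $R$ and every design.*
2. *Each of $h$, $h^{-1}$ and $q$ is evaluated with at most $3N+O(1)$ calls and $\operatorname{poly}(d,N,\log R)$ arithmetic operations. All but $O(1)$ calls are plain evaluations of $g$.*
3. *If $R\ge R_0(g,m,\varepsilon)$, then every copula density $c$ satisfies*
$$\mathbb E\operatorname{TV}(q,c)\le2\operatorname{TV}(p,c)+2\operatorname{TV}(c,c^{[m]})+\varepsilon. \tag{2}$$

This number of calls is optimal in $m$, $\varepsilon$ and $d$ simultaneously.

**Theorem 5.** *Let $m\ge2$ and $d^{-1/2}\le\varepsilon\le1/20$. There is a finite family of smooth triangular diffeomorphisms of $I^d$ with the following property. Suppose that an algorithm, given $x$ and a random design, outputs $q(x)$ after at most $T$ adaptive calls to $g$. Suppose that for each $g$ in the family, $q$ is always a copula density and (2) holds for all histogram copula densities $c$. Then*

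$$T\ge\frac{m\log d}{1600\,\varepsilon^2}.$$

### 2.3 Structure

Section 3 reviews earlier work. Orbit flows are defined and analysed in Section 4 and refined in the tails in Section 5. Section 6 treats arbitrary flows, and Section 7 concludes. Auxiliary proofs are in Appendix A.

## 3 Related Work

Later work on the tails of flows [13, 17] controls how heavy the marginals are, but does not prescribe them exactly. Flexible neural copulas with a density [2, 11] are guaranteed to be valid at the optimum of their training objective. Janke, Ghanmi and Steinke [14] apply the marginal CDFs to the output of a generator. They estimate these CDFs from samples, and their model has no likelihood.

Exact marginals are available in models built to be marginalized. Examples are tensor mixtures [7], empirical beta copulas [20], and vines of bivariate grids in the limit of iterative proportional fitting [19]. Our results correct a given flow whose marginals cannot be computed. We know of no earlier correction that achieves (1) and an exact likelihood with polynomially many calls.

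The closest ideas come from sampling. Randomized ranks within a batch are exactly uniform, as used in Latin hypercube sampling with dependent inputs [21]. Averaged minibatch transport plans also have exact marginals [6]. Black-box correction of samplers is studied in [3, 15, 16]. With a random batch, however, the density of an output is an integral over all its companions. Orbits eliminate this integral.

Several tools are borrowed:

- Conditioning on a finite orbit is the principle behind randomization tests [9].
- Our random shifts are Cranley–Patterson rotations [4].
- Scaling masses down and refilling with a product measure is the rounding step of [1].
- Local linearization of flows is used for coding in [8].
- Lee [16] bounds the cost of exact coupling from samples by tilting the probability of one label. Theorem 5 uses a similar tilt, averaged over coordinates by the second moment method of sparse detection [12].

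## 4 Orbit Flows: Exact Modeling of the Marginals

### 4.1 Setup

**Definition 6 (Triangular Flow).** Let $1\le r\le\infty$. For $i=1,\dots,d$, let $F_i(t\mid u_{<i})$ be a $C^r$ function on $\mathbb R\times I^{i-1}$ that is a CDF in $t$ with density $f_i>0$. The map with coordinates $g_i(u)=F_i^{-1}(u_i\mid u_{<i})$ is a *triangular flow of class $C^r$*.

We abbreviate the conditional CDF to $F_i(t\mid u)$. A *call* at $u$ returns the scalar functions $F_i(\cdot\mid u)$, the $i$-th one as soon as $u_{<i}$ is supplied. This is one pass through the conditioners of an autoregressive flow [10]. As is usual for such flows, solving a scalar monotone equation counts as an elementary operation.

Write $[N]=\{0,\dots,N-1\}$, and let $\{\cdot\}$ denote the fractional part.

**Definition 7 (Orbits).** A design consists of independent uniform vectors $\sigma_n\in[0,1)^d$, $n\in[N]$. For $v\in[0,1)^d$ let

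$$P_n(v)=\Big(\frac{n+\{v_1+\sigma_{n,1}\}}N,\ \{v_2+\sigma_{n,2}\},\dots,\{v_d+\sigma_{n,d}\}\Big).$$

The map $P_n$ is a bijection onto the slab $n/N\le u_1<(n+1)/N$. So each $u$ equals $P_n(v)$ for exactly one pair $(n,v)$. We call $\ell(u)=v$ its *label*, and the $N$ points with this label its *orbit*. The orbit average is

$$Af(u)=\frac1N\sum_{n\in[N]}f\big(P_n(\ell(u))\big).$$

**Lemma 8.**

- *(a) The map $\ell$ preserves Lebesgue measure, and $\int Af=\int f$. If $f$ depends only on $u_{<i}$, so does $Af$.*
- *(b) $\mathbb E\int(Af-\int f)^2\le N^{-1}\int(f-\int f)^2$.*
- *(c) For fixed $u$, the other points of its orbit are independent and uniform on their slabs.*

### 4.2 Model Definition

Put $K_1(x)=x$. For $i\ge2$ put

$$H_i(t\mid u)=A[F_i(t\mid\cdot)](u),\qquad K_i(x\mid u)=F_i\big(H_i^{-1}(x\mid u)\mid u\big).$$

These functions are defined off a finite union of hyperplanes. Since $H_i^{-1}(x\mid u)$ is constant on each orbit,

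$$A[K_i(x\mid\cdot)]=x. \tag{3}$$

The orbit jumps when one of its points leaves its slab. To remove the jumps, let $\gamma=1/(2dN^2)$. Fix a smooth $\lambda:[0,1]\to[0,1]$ that vanishes near $0$ and $1$ and equals $1$ on $[\gamma,1-\gamma]$, and set

$$\Lambda_i(u)=\prod_{j<i}\prod_{n\in[N]}\lambda\big(\{\ell_j(u)+\sigma_{n,j}\}\big).$$

**Definition 9 (Orbit Flow).** Let $\tilde K_i(x\mid u)=(1-\Lambda_i(u))\,x+\Lambda_i(u)K_i(x\mid u)$, where the second term is zero whenever $\Lambda_i(u)=0$. The *orbit flow* of $g$ is

$$h_i(u)=\tilde K_i^{-1}(u_i\mid u_{<i}),\qquad i=1,\dots,d.$$

Where $\Lambda_i=1$ and $i\ge2$, this reads $h_i(u)=H_i(g_i(u)\mid u)$. The unknown CDF $G_i$ has been replaced by the CDF of $g_i(U)$ conditional on the orbit of $U_{<i}$.

### 4.3 Results and Derivations

*Proof of Theorem 1, parts 1 and 2.* By Lemma 8(a), $\tilde K_i(x\mid u)$ depends on $u$ only through $u_{<i}$. In $x$, it is a bijection of $I$ with positive derivative. Because $\Lambda_i$ is constant on orbits, (3) also holds for $\tilde K_i$. Hence

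$$\mathbb P(h_i(U)\le x)=\mathbb P\big(U_i\le\tilde K_i(x\mid U_{<i})\big)=\int A[\tilde K_i(x\mid\cdot)]=x.$$

Call $u$ exceptional if $\{\ell_j(u)+\sigma_{n,j}\}=0$ for some $j<i$ and some $n$. This includes the slab boundaries. Near an exceptional point, $\Lambda_i$ vanishes identically. Near any other point, the first $i-1$ coordinates of the orbit points are fixed translates of $u_{<i}$. There $K_i$ is $C^r$ by the implicit function theorem. Thus $\tilde K_i$ is $C^r$ everywhere, jointly with any parameters, and $h$ is a $C^r$ diffeomorphism.

The inverse is computed recursively by $u_i=\tilde K_i(x_i\mid u_{<i})$. With $t_i=H_i^{-1}(x_i\mid u)$, the density is

$$q(x)=\prod_{i=2}^d\left(1-\Lambda_i(u)+\Lambda_i(u)\,\frac{f_i(t_i\mid u)}{A[f_i(t_i\mid\cdot)](u)}\right).$$

Each of these computations uses only the $N$ calls on the orbit of $u$. ∎

*Proof of Theorem 1, part 3.* With probability at least $1-2\gamma dN=1-1/N$, all $\Lambda_i(U)$ equal $1$. At a cost of $1/N$ in total variation, we may therefore take $\Lambda_i\equiv1$.

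Let $\Phi_i(t\mid u)=F_i(G_i^{-1}(t)\mid u)$ be the conditional CDF of $X_i^*$. It has an almost everywhere positive density $\varphi_i$, and $\int\Phi_i(t\mid u)\,du=t$. For $y\in I^d$, let $u$ be the latent point at which $X^*=y$. Put $T_1(y)=y_1$, $J_1=1$ and, for $i\ge2$,

$$T_i(y)=A[\Phi_i(y_i\mid\cdot)](u),\qquad J_i(y)=A[\varphi_i(y_i\mid\cdot)](u).$$

Then $h(U)=T(X^*)$. The map $T$ is triangular, and $T_i$ is an absolutely continuous increasing bijection in $y_i$ with derivative $J_i$. Substituting one coordinate at a time gives the change of variables formula with Jacobian $J=\prod_iJ_i$. In particular $q(Ty)J(y)=c(y)$. For any measurable $\Omega\subset I^d$ it follows that

$$\begin{aligned}\operatorname{TV}(q,c)&=\int\big(c(y)-c(Ty)J(y)\big)_+dy\\&\le\int c\,(1-J)_++\int_{I^d\setminus\Omega}c+\int_\Omega(J\wedge1)\,|c-c\circ T|.\end{aligned} \tag{4}$$

We take $\rho=4\sqrt{\log(dN)/N}$ and

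$$\Omega=\big\{y:\ w(y_i)\ge2\rho\ \text{ and }\ |T_i(y)-y_i|\le\rho\,w(y_i)\ \text{ for all }i\big\}.$$

We may assume $\rho\le1$, since otherwise the claimed bound is trivial.

*First term.* We have $(1-J)_+\le\sum_i(1-J_i)_+$. By Lemma 8(a),

$$\int c\,(1-J_i)_+=\iint\varphi_i\,(1-A\varphi_i)_+=\iint A\varphi_i\,(1-A\varphi_i)_+\le\iint|A\varphi_i-1|, \tag{5}$$

where the double integrals are over $t$ and $u$. Truncate $\varphi_i$ at a level $B$ and apply Lemma 8(b). The expectation of (5) is then at most $B/\sqrt N+2\iint(\varphi_i-B)_+$. As $B$ is arbitrary, it tends to zero.

Now suppose $c\in C^1$, and let $S_i$ be the $i$-th summand of $S(c)$. Every nonnegative $\psi\in C^1(I)$ satisfies

$$w(t)\psi(t)\le\int\psi+2\int w|\psi'|.$$

Indeed, some $t'\in[1/4,3/4]$ has $\psi(t')\le2\int\psi$, while $w\le1/2$ everywhere and $w\ge w(t)/2$ between $t$ and $t'$.

Apply this to $c$ along its $i$-th coordinate and integrate out $y_{>i}$. The density $c_{\le i}$ of the first $i$ coordinates then satisfies $w(t)c_{\le i}(y_{<i},t)\le D(y_{<i})$ for a function $D$ with $\int D=1+2S_i$. Therefore

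$$\iint w\,\varphi_i^2=\iint w(t)\,c_{\le i}(y_{<i},t)\,\varphi_i(t\mid u)\,dt\,dy_{<i}\le1+2S_i.$$

By Lemma 8(b), Cauchy–Schwarz and $\int1/w=\pi$, the expectation of (5) is at most $\sqrt{\pi(1+2S_i)/N}$. So the first term of (4) has expectation at most $2(d+S(c))/\sqrt N$.

*Second term.* Since $X_i^*$ is uniform, $\mathbb P(w(X_i^*)<2\rho)\le16\rho^2$. Fix $y$ and $i\ge2$ with $w(y_i)\ge2\rho$. In the sum $NT_i(y)$, replace the term at $u$ by the term at an independent uniform point of the same slab. This changes the sum by at most $1$.

By Lemma 8(c), the new sum has independent terms in $[0,1]$, mean $Ny_i$ and variance at most $Nw(y_i)^2$. Let $z=N\rho w(y_i)/2$, so that $1\le z\le Nw(y_i)^2/4$. By Bernstein's inequality, the probability over the design that $|T_i(y)-y_i|>\rho w(y_i)$ is at most

$$2\exp\Big(-\frac{z^2}{2Nw(y_i)^2+2z/3}\Big)\le2e^{-3N\rho^2/26}\le\frac2{dN}.$$

So the second term has expectation at most $16d\rho^2+2/N$.

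*Third term.* For $0\le\tau\le1$, the map $T^\tau=(1-\tau)\,\mathrm{id}+\tau T$ is again an increasing triangular bijection. Its Jacobian satisfies

$$\prod_i(1-\tau+\tau J_i)\ge J^\tau\ge J\wedge1.$$

On $\Omega$ we have $|T_i(y)-y_i|\le\frac12\min(y_i,1-y_i)$. Thus $w(y_i)\le2w(T_i^\tau y)$, and $|T_i(y)-y_i|\le2\rho\,w(T^\tau_iy)$. For $b\in C^1(I^d)$, integrate its gradient along $\tau\mapsto T^\tau y$ and substitute $x=T^\tau y$. This gives

$$\int_\Omega(J\wedge1)|b-b\circ T|\le2\rho S(b).$$

Hence the third term is at most $2\|c-b\|_1+2\rho S(b)$.

Taking $b=c$ proves the stated rate. In general, approximate $c$ in $L^1$ by smooth functions $b$ of compact support. All three terms then tend to zero. ∎

**Example 10.** If a copula density satisfies $|\partial_i\log c(x)|\le\kappa/(x_i(1-x_i))$ for all $i$, then $S(c)\le\pi\kappa d$. Direct differentiation shows that the bivariate Clayton, Frank and Gumbel benchmarks of [22] satisfy such a bound, although the Clayton and Gumbel densities are unbounded.

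## 5 Nested Orbits: Exact Modeling of the Joint Tail

### 5.1 Model Definition

Put $s_k=\delta2^{-k}$ and $N_k=N2^k8^{\lfloor\log_2(k+1)\rfloor}$. Then $N_{k-1}$ divides $N_k$, and

$$\max\{4,\ N\delta(k+1)^3/8\}\le N_ks_k\le N\delta(k+1)^3. \tag{6}$$

Let $\ell^0=\ell$. Obtain $\ell^k$ by following $\ell^{k-1}$ with an independent label map whose orbits have $N_k/N_{k-1}$ points. The fibres of $\ell^k$ are the *level-$k$ orbits*, and $A_k$ denotes the average over them. We discard the countably many coordinate hyperplanes on which some orbit meets the boundary of the cube.

The orbits are nested, so $A_kA_{k-1}=A_k$. Lemma 8(a) holds at every level. Applying Lemma 8(b) once per level gives

$$\mathbb E\int\Big(A_kf-\int f\Big)^2\le\frac1{N_k}\int f^2. \tag{7}$$

The first coordinate needs no correction. Fix $i\ge2$, drop it from the notation, and let $K^0=K$.

**Definition 11 (Tail Refinement).** For $k\ge1$, let $K^k=K^{k-1}$ on $[s_{k-1},1-s_{k-1}]$. For $x<s_{k-1}$ let

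$$K^k(x\mid u)=\min\Big\{K^{k-1}\Big(\frac{x+s_{k-1}}2\,\Big|\,u\Big),\ F(t\mid u)\Big\}. \tag{8}$$

Here $t=t(x)$ is common to the level-$k$ orbit and is determined by $A_k[K^k(x\mid\cdot)]=x$. In the upper tail, use the same formula with $\max$ in place of $\min$ and $1-s_{k-1}$ in place of $s_{k-1}$.

The first entry of (8) runs the previous level at half speed. This keeps $K^k$ strictly increasing where two levels meet. The following estimate will show that it introduces little error.

**Lemma 12.** *Let $0\le f\le1$, $\int f=x>0$ and $\beta\ge\max(x,2/N_k)$. Then*

$$\mathbb E\int(A_kf-\beta)_+\le\frac x\beta\sqrt{\frac x{N_k}}.$$

### 5.2 Results and Derivations

*Proof of Theorem 3.* By symmetry we treat only the lower tail.

*The refinement is well defined.* We show inductively that $K^k$ is strictly increasing in $x$, takes values in $I$, and has level-$k$ average $x$.

Fix an orbit and let $\Xi(x,t)$ be the average of the right side of (8). As a function of $t$ it is continuous and rises from $0$ to $x'=(x+s_{k-1})/2>x$. It is strictly increasing as long as it is below $x'$. So $t(x)$ exists and is unique.

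For $x_1<x_2<s_{k-1}$, the induction hypothesis gives

$$\Xi(x_2,t(x_1))\le x_1+\tfrac12(x_2-x_1)<x_2.$$

Hence $t(x_2)>t(x_1)$. Both entries of (8) are thus strictly increasing, and the first is below $K^{k-1}(s_{k-1}\mid u)$. This completes the induction.

The increments of $K^k$ are nonnegative and average to those of $x$, so $K^k$ is $N_k$-Lipschitz. At almost every $x$, its derivative is either $\frac12\partial_xK^{k-1}(x'\mid u)$ or $f(t\mid u)\,t'(x)$, according to the active entry of (8). The second entry is strictly smaller at some point of the orbit. So $t'(x)$ is determined by the linear condition that the derivatives average to $1$. Derivatives of the first kind contribute at most $1/2$ to this average, so $t'(x)>0$.

*Parts 1 and 2.* Let $K^\infty=K^k$ on $[s_k,1-s_k]$. This function is strictly increasing and locally Lipschitz, and $\int K^\infty(x\mid u)\,du=x$. By monotone convergence, its limits at $0$ and $1$ are $0$ and $1$ for almost every $u$.

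Thus $h_i^\infty(u)=(K_i^\infty)^{-1}(u_i\mid u_{<i})$ defines an injective map almost everywhere, and this map satisfies (1). Its density $\prod_i\partial_xK_i^\infty$ is positive almost everywhere. It agrees with the unsmoothed orbit flow whenever the latter lands in $[\delta,1-\delta]^d$. This has probability at least $1-2d\delta$, which proves part 1.

A point of $[s_k,1-s_k]^d$ involves only one level-$k$ orbit. To sample a coordinate, raise $k$ until $u_i$ lies between $K^k(s_k\mid u)$ and $K^k(1-s_k\mid u)$. For $s<\delta$, the least $k$ with $s_k\le s$ has $2^k<2\delta/s$. Part 2 now follows from (6).

*Part 3.* Let $x<\delta$, and let $k\ge1$ be least with $s_k\le x$. Both $K^k(x\mid\cdot)$ and $\Phi(x\mid\cdot)$ have integral $x$, so

$$\Delta(x)=\int|\Phi(x\mid u)-K^k(x\mid u)|\,du=2\int\big(\Phi(x\mid u)-K^k(x\mid u)\big)_+du.$$

Let $H^j(t\mid u)=A_j[F(t\mid\cdot)](u)$ and $L^j(y\mid u)=F((H^j)^{-1}(y\mid u)\mid u)$. Note that $L^0=K^0$. At level $j$ and argument $y$, averaging (8) gives $y\le H^j(t(y)\mid u)$. So the second entry of (8) is at least $L^j(y\mid u)$.

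Set $x_k=x$ and $x_{j-1}=(x_j+s_{j-1})/2$. Then $x_j<s_{j-1}$ for $j\ge1$, and $x_j\ge\max(x,s_j/2)$ for all $j$. Unrolling (8) yields

$$K^k(x\mid u)\ge\min_{0\le j\le k}L^j(x_j\mid u).$$

On a level-$j$ orbit, $\Phi(x\mid u)$ and $L^j(x_j\mid u)$ are the values of $F(\cdot\mid u)$ at two thresholds common to the orbit. Their difference therefore has one sign on the orbit, and

$$\int\big(\Phi(x\mid\cdot)-L^j(x_j\mid\cdot)\big)_+=\int\big(A_j[\Phi(x\mid\cdot)]-x_j\big)_+.$$

By (6), Lemma 12 applies with $\beta=x_j$. Since $x<2s_k$,

$$\mathbb E\,\Delta(x)\le4x\sum_{j=0}^k\frac{\sqrt{x/s_j}}{\sqrt{N_js_j}}\le\frac{Cx}{\sqrt{N\delta}}\sum_{j=0}^k\frac{2^{(j-k)/2}}{(j+1)^{3/2}}\le\frac{Cx}{\sqrt{N\delta}\,(k+1)^{3/2}}.$$

As $k+1\ge\log_2(2\delta/x)$, this is the claimed bound.

The bound shows that $\sum_n2^n\mathbb E\Delta(\alpha2^{-n})<\infty$ for each $\alpha\in[1/2,1]$. So almost surely $2^n\Delta(\alpha2^{-n})\to0$ for all rational $\alpha$ in this interval. Both $X_i$ and $X_i^*$ are uniform, so $\Delta$ is $2$-Lipschitz. The convergence is therefore uniform in $\alpha$, which means $\Delta(s)=o(s)$. ∎

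## 6 Arbitrary Flows: The Optimal Number of Calls

### 6.1 Setup

A general flow provides no conditional CDFs. We therefore balance the cell masses on each orbit, and obtain uniformity within cells by a change of coordinates.

Index the cells by $a\in[m]^d$. The *address* of a point $x$ in cell $a$ is $(a,s)$, where $s=\{m(x_1-x_2)\}$. Equip the address space $[m]^d\times[0,1)$ with its uniform probability measure. The map

$$\Gamma(a,s,u_2,\dots,u_d)=\tfrac1m\big(a_1+\{s+u_2\},\ a_2+u_2,\dots,a_d+u_d\big)$$

is a measure-preserving bijection onto $[0,1)^d$, and its value has address $(a,s)$. Given the address, each coordinate is uniform on its grid interval. Consequently:

> **(∗)** A density that depends only on the address, and gives mass $1/m$ to every set $\{a_i=j\}$, is a copula density.

A *segment* is a set of addresses $\{a\}\times[s',s'')$. Let $Z=[R^2]^d$ and $M=|Z|$. For $z\in Z$, let $u_z=(z+\frac12\mathbf 1)/R^2$, and let $a(z)$ be the cell containing $g(u_z)$. The next lemma transfers the flow to the address space.

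**Lemma 13.** *One can assign to each $z\in Z$ a segment $E_z$ in cell $a(z)$, and partition the address space into finitely many elementary segments, so that the following hold.*

- *(a) Each $E_z$, and each segment $\{a\}\times[k/M,(k+1)/M)$, is a union of elementary segments. Every address lies in $E_z$ for at most two $z$.*
- *(b) With $O(1)$ calls and polynomial time one can compute $E_z$ from $z$. At the same cost one can compute, from an address, its elementary segment and all $z$ whose segment contains it.*
- *(c) Let $\tilde p$ be the average of the uniform densities on the $E_z$. As $R\to\infty$, the cell masses of $\tilde p$ converge to those of $p$. Moreover, $\operatorname{TV}(\tilde p,b)\le\operatorname{TV}(p,b)+o(1)$ uniformly over histograms $b$.*

Given cells $a^n$, $n\in[N]$, consider the linear program

$$\text{maximize }\sum_n\omega_n\quad\text{subject to}\quad0\le\omega_n\le1,\qquad\sum_{n:\,a_i^n=j}\omega_n\le\frac Nm\quad\text{for all }i,j. \tag{9}$$

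**Lemma 14.** *Let the $a^n$ be independent, with average law $\nu$. Let $\nu'$ be any law on $[m]^d$ with uniform marginals. Then the expected value of (9), divided by $N$, is at least*

$$1-\operatorname{TV}(\nu,\nu')-3\sqrt{m\log(d+1)/N}.$$

For feasible weights with $\tau=N-\sum_n\omega_n>0$, define

$$r_i(j)=\frac1\tau\Big(\frac Nm-\sum_{n:\,a_i^n=j}\omega_n\Big). \tag{10}$$

Each $r_i$ is a probability vector. Adding weight $\tau\prod_ir_i(a_i)$ to each cell $a$ gives every set $\{a_i=j\}$ total weight exactly $N/m$.

### 6.2 The Upper Bound

*Proof of Theorem 4.* Let $V=M/N$, and let the design consist of independent uniform $\sigma_n\in[V]$. For $v\in[V]$, let $z(v,n)$ be the point of $Z$ with lexicographic index $nV+((v+\sigma_n)\bmod V)$. The orbits $\{z(v,n):n\in[N]\}$ partition $Z$.

*The density.* On orbit $v$, solve (9) for $a^n=a(z(v,n))$ by a fixed deterministic polynomial-time algorithm. Multiply the solution by $1-1/N$ and call the result $\omega$. Then $\tau$ and all $r_i(j)$ are positive. The orbit contributes two kinds of *pieces*, each a mass spread uniformly on a segment:

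- for each $n$, mass $\omega_n/M$ on $E_{z(v,n)}$;
- for each cell $a$, mass $\tau\prod_ir_i(a_i)/M$ on $\{a\}\times[v/V,(v+1)/V)$.

Let $q$ be the sum of all pieces. Each orbit has total mass $1/V$ and gives mass $1/(mV)$ to each set $\{a_i=j\}$. By (∗), $q$ is a copula density.

An address lies in exactly one piece of the second kind, so $q>0$. It lies in at most two pieces of the first kind. By Lemma 13(b), evaluating $q$ therefore needs at most three orbits, hence $3N+O(1)$ calls.

*The bijection.* Cut the latent interval $[v/V,(v+1)/V)$ into half-open intervals whose lengths are the masses of the pieces of orbit $v$. List the pieces of the second kind lexicographically. Their masses have product form, so they can be located one coordinate $a_i$ at a time.

Subdivide the interval of each piece in proportion to the elementary segments that the piece covers. Every elementary segment receives one, two or three nonempty intervals, whose total length is its $q$-mass. Concatenate them in their natural order and map the result affinely onto the segment.

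This defines a bijection $\psi$ from $[0,1)$ to the address space that carries the uniform law to $q$. Then

$$h(u)=\Gamma(\psi(u_1),u_2,\dots,u_d)$$

is a piecewise affine bijection with density $q$. Evaluating $\psi$ or $\psi^{-1}$ involves only the orbits that cover one elementary segment. This proves parts 1 and 2.

*Accuracy.* With all weights equal to $1$, the pieces of the first kind would sum to $\tilde p$. Hence $\operatorname{TV}(\tilde p,q)$ is at most the average of $\tau/N$ over the orbits.

For fixed $v$, the cells $a^n$ are independent, and their average law is the vector of cell masses of $\tilde p$. Apply Lemma 14 with the cell masses of $c$ as $\nu'$. By Lemma 13(c),

$$\mathbb E\operatorname{TV}(q,\tilde p)\le\operatorname{TV}(p,c)+\tfrac35\varepsilon+\tfrac1N+o(1).$$

Lemma 13(c) with $b=c^{[m]}$ also gives

$$\operatorname{TV}(\tilde p,c)\le\operatorname{TV}(p,c)+2\operatorname{TV}(c,c^{[m]})+o(1).$$

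The $o(1)$ terms are uniform in $c$, and $1/N\le\varepsilon/5$. Adding the two bounds proves (2) for large $R$. ∎

The resolution needed in (2) may grow with $d$, but it is polynomial in $d$, $S(c)$ and $1/\varepsilon$. To see this, average $c$ in one coordinate at a time. On the interior grid intervals, use the one-dimensional Poincaré inequality and $w\ge(2m)^{-1/2}$. The two end intervals have total mass $2/m$. This gives $\operatorname{TV}(c,c^{[m]})\le S(c)/\sqrt m+2d/m$.

### 6.3 The Lower Bound

*Proof of Theorem 5.* The hypotheses imply $d\ge400$. Put $d_0=\lceil d/2\rceil$ and $d_1=d-d_0$.

*The family.* A *table* assigns a row $a^\alpha\in[m]^{d_1}$ to every $\alpha\in[m]^{d_0}$. Let $p^0$ be the uniform density on the union of the cells $(\alpha,a^\alpha)$. It equals $m^{d_1}$ on its support.

The flow $g$ of a table fixes the first $d_0$ coordinates. When these lie in cell $\alpha$, it sets

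$$g_{d_0+i}(u)=(1-\chi(u))\,u_{d_0+i}+\chi(u)\,\kappa_{a_i^\alpha}(u_{d_0+i}).$$

Here $\kappa_j$ is a smooth increasing diffeomorphism of $I$ that equals $(j+t)/m$ except near the endpoints. The smooth cutoff $\chi\in[0,1]$ depends only on the first $d_0$ coordinates. It is the same in every cell, vanishes near the cell boundary, and equals $1$ on most of the cell.

Choose the exceptional sets so small that $\operatorname{TV}(p,p^0)\le\varepsilon/2$ for all tables. The answer to any call is determined by a single row of the table.

*A uniform table.* Let $\mathbb E_0$ refer to a table with independent uniform entries. Solve (9) for its $m^{d_0}$ rows. For each $\alpha$, put weight $\omega_\alpha$ on the cell $(\alpha,a^\alpha)$. Spread the weight $1-\omega_\alpha$ over the cells $(\alpha,\cdot)$ according to the product of the vectors (10). After normalization this is a histogram copula density $c$. By Lemma 14,

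$$\mathbb E_0\operatorname{TV}(p^0,c)\le3\sqrt{2^{1-d/2}\log d}\le d^{-1/2}\le\varepsilon.$$

Together with (2), this gives $\mathbb E_0\operatorname{TV}(p^0,q)\le5\varepsilon$. Draw $x$ from $p^0$, let $(\alpha,a^\alpha)$ be its cell, and put

$$Y=\big(1-q(x)/m^{d_1}\big)_+\in[0,1].$$

Then $\mathbb E_0Y=\mathbb E_0\operatorname{TV}(p^0,q)\le5\varepsilon$.

*A biased table.* Let $\eta=20\varepsilon\le1$. Put $\vartheta_j(j)=1+\eta$, and $\vartheta_j(k)=1-\eta/(m-1)$ for $k\ne j$. Under $\mathbb E_{ij}$, the entries of column $i$ have law $\vartheta_j/m$, and everything else is unchanged.

Consider the slab $j/m\le x_{d_0+i}<(j+1)/m$. Its $q$-mass is always exactly $1/m$, while its expected $p^0$-mass is $(1+\eta)/m$. Since $(p^0-q)_+\ge p^0-q$,

$$\mathbb E_{ij}\big[Y\,\mathbf 1\{a_i^\alpha=j\}\big]\ge\eta/m. \tag{11}$$

*Change of measure.* Let $b^1,\dots,b^T$ be the rows at indices other than $\alpha$, in the order in which they are first read. Pad the list with fresh rows of the same law if necessary. Under each of our measures, these rows are i.i.d. and independent of $x$ and the design. Moreover, $Y$ is a function of these rows, $x$ and the design.

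Put $L_i=\prod_{t=1}^T\vartheta_{a_i^\alpha}(b_i^t)$. Changing measure in (11) and summing over $j$ gives $(1+\eta)\,\mathbb E_0[YL_i]\ge\eta$.

Under $\mathbb E_0$ and given $x$, the $L_i$ are independent, with mean $1$ and second moment $(1+\eta^2/(m-1))^T$. Let $\bar L$ be their average. By Cauchy–Schwarz and $Y^2\le Y$,

$$10\varepsilon\le\frac\eta{1+\eta}\le\mathbb E_0[Y\bar L]\le5\varepsilon+\sqrt{5\varepsilon\cdot\frac{e^{T\eta^2/(m-1)}-1}{d_1}}.$$

Hence $e^{T\eta^2/(m-1)}\ge5\varepsilon d_1\ge\sqrt d$. Since $m-1\ge m/2$, the theorem follows. ∎

**Remark 15.** In this family, the CDF of $g_{d_0+1}(U)$ at $1/m$ depends on every row of the table. Evaluating it exactly takes $m^{\lceil d/2\rceil}$ calls. Enforcing the marginals is thus exponentially cheaper than computing them.

## 7 Conclusion

Exactly uniform marginals are compatible with an exact likelihood and universal approximation in every dimension. For triangular flows, the correction can be made smooth, or it can be made to preserve all tail dependence. For arbitrary flows, its cost is $\Theta(m\varepsilon^{-2}\log d)$ calls in the range of Theorem 5.

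Some limitations remain. The flow of Theorem 4 is discontinuous, so it is a correction applied after training, and we do not know a smooth analogue. The cost in Theorem 3 is finite almost surely but has infinite mean. We have not evaluated the constructions numerically.

## Appendix A: Proofs

*Proof of Corollary 2.* The first claim is immediate from (1).

For the second, fix a copula density $c$. Identify $\mathbb R$ with $I$ by the sigmoid, which does not change copulas. Choose flows in the class whose densities $p$ tend to $c$ in total variation. By Theorem 1, it suffices to show that their copula densities $c_p$ also tend to $c$.

Let $T=(G_1,\dots,G_d)$ consist of the marginal CDFs of $p$, and let $J=\prod_iG_i'$. As in (4),

$$\operatorname{TV}(c_p,c)=\int\big(p-(c\circ T)J\big)_+\le\operatorname{TV}(p,c)+\sum_i\int(1-G_i')_++\int(J\wedge1)|c-c\circ T|.$$

The sum is at most $d\operatorname{TV}(p,c)$. For continuous $b$ of compact support, the last integral is at most $2\|c-b\|_1+\|b-b\circ T\|_\infty$. Since $T\to\mathrm{id}$ uniformly and $b$ is arbitrary, it tends to zero. ∎

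*Proof of Lemma 8.* Each $P_n$ scales Lebesgue measure by $1/N$, and their images partition the cube. The $j$-th coordinate of $P_n(v)$ depends only on $v_j$, and $\ell_j(u)$ depends only on $u_1$ and $u_j$. This gives (a).

For fixed $v$, the points $P_n(v)$ are independent and uniform on their slabs. So $N^{-1}\sum_nf(P_n(v))$ has mean $\int f$ and variance at most $N^{-1}\int(f-\int f)^2$. Integrating over $v$ gives (b).

For (c), condition on the shift of the slab containing $u$, which determines $\ell(u)$. ∎

*Proof of Lemma 12.* Let $W=A_kf$, and let $\bar{\mathbb E}$ average over both $u$ and the design. Then $\bar{\mathbb E}W=x$, and $\bar{\mathbb E}(W-x)^2\le x/N_k$ by (7). If $\beta\le2x$, then

$$\bar{\mathbb E}(W-\beta)_+\le\tfrac12\bar{\mathbb E}|W-x|\le\tfrac12\sqrt{x/N_k},$$

which suffices.

Let $\beta>2x$. The inequality $(W-\beta)_+\le(W-x)^2/(4(\beta-x))$ gives a first bound,

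$$\bar{\mathbb E}(W-\beta)_+\le\frac x{2\beta N_k}.$$

Next put $W'=W^2-A_k(f^2)/N_k$. This is nonnegative because $f\ge0$, and $\bar{\mathbb E}W'\le x^2$ by (7). Where $W>\beta\ge2/N_k$, we have

$$W'\ge W(W-1/N_k)\ge W^2/2\ge2\beta(W-\beta).$$

This gives a second bound, $x^2/(2\beta)$. The geometric mean of the two bounds proves the lemma. ∎

*Proof of Lemma 13.* Divide each cell into $W=(R/m)^d$ cubes $D$ of side $1/R$, with centres $y_D$. Give the $k$-th cube of cell $a$ the segment $E(D)=\{a\}\times[k/W,(k+1)/W)$. It has the same measure as $D$.

Round $R\,\nabla g^{-1}(y_D)$ to an integer matrix $B_D$, and $R^2g^{-1}(y_D)$ to an integer vector $\beta_D$. Let

$$Z_D=\mathbb Z^d\cap\big(\beta_D+B_D[-\tfrac12,\tfrac12)^d\big).$$

If $B_D$ is undefined or singular, set $Z_D=\emptyset$. Otherwise $Z_D$ is a system of representatives of $\mathbb Z^d/B_D\mathbb Z^d$, and so has $n_D=|\det B_D|$ elements.

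The Hermite normal form of $B_D$ is a triangular basis $H$ of the same lattice, and it is computable in polynomial time [18]. The box $\prod_i[H_{ii}]$ is another system of representatives. Reduction modulo the lattice converts between the two systems. This numbers the points of $Z_D$, and the numbering can be computed and inverted in polynomial time.

Call $z\in Z$ *regular* if $z\in Z_D$ for the cube $D$ that contains $g(u_z)$.

- If $z$ is regular and has number $k$ in $Z_D$, let $E_z$ be the $k$-th of $n_D$ equal parts of $E(D)$.
- Otherwise let $E_z=\{a(z)\}\times[k/M,(k+1)/M)$, where $k$ is the lexicographic index of $z$.

Within each of these two classes the segments are disjoint. The elementary segments are the nonempty intersections of the parts of the $E(D)$ with the segments $\{a\}\times[k/M,(k+1)/M)$. If $Z_D$ is empty, $E(D)$ is left undivided.

An address determines at most one candidate $z$ in each class. Each candidate is verified by checking that $z\in Z$ and computing $E_z$. This proves (a) and (b).

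For (c), let $z(U)$ be the grid point whose cube of side $R^{-2}$ contains $U$. It is uniform on $Z$, and $g(u_{z(U)})\to g(U)$ almost surely. This gives the convergence of the cell masses.

Fix a compact subset $\mathcal K$ of the open set on which $g^{-1}$ is a $C^1$ diffeomorphism. Uniformly over cubes $D$ meeting $\mathcal K$, and over $z$ with $g(u_z)\in D$, Taylor's theorem gives

$$B_D^{-1}(z-\beta_D)=R\,(g(u_z)-y_D)+o(1),\qquad\frac{n_D}M=(1+o(1))\int_Dp.$$

So such a $z$ is regular unless $g(u_z)$ is within $o(1/R)$ of the boundary of $D$. When $g(U)\in\mathcal K$, we also have $g(u_{z(U)})-g(U)=O(R^{-2})$. The resulting boundary layers have total volume $o(1)$, and hence $p$-mass $o(1)$. Thus the regular points belonging to these cubes form a fraction at least $\int_{\mathcal K}p-o(1)$ of $Z$.

Let $\hat p$ be the density equal to $R^d\int_Dp$ on $E(D)$. The points just described contribute at most $(1+o(1))\hat p$ to $\tilde p$, pointwise. Therefore $\operatorname{TV}(\tilde p,\hat p)\le1-\int_{\mathcal K}p+o(1)$. Enlarging $\mathcal K$ shows that $\operatorname{TV}(\tilde p,\hat p)\to0$.

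Finally, a histogram $b$ takes the same value on $D$ and on $E(D)$. Hence

$$\operatorname{TV}(\hat p,b)=\sum_D\Big(\int_D(p-b)\Big)_+\le\operatorname{TV}(p,b).\qquad∎$$

*Proof of Lemma 14.* Let $\mu=N/m$. We may assume $\mu\ge\log(d+1)\ge1$, since otherwise the claim is trivial. On the support of $\nu$ put $\kappa(a)=\min\{1,\nu'(a)/\nu(a)\}$, and define

$$Q_{ij}=\sum_{n:\,a_i^n=j}\kappa(a^n),\qquad\omega_n=\frac{\kappa(a^n)}{\max\{1,\ \max_iQ_{i,a_i^n}/\mu\}}.$$

These weights are feasible for (9). They satisfy

$$\mathbb E\sum_n\kappa(a^n)=N\big(1-\operatorname{TV}(\nu,\nu')\big),\qquad\kappa(a^n)-\omega_n\le\frac1\mu\max_i\big(Q_{i,a_i^n}-\mu\big)_+.$$

Condition on $a^n$. Then $Q_{i,a_i^n}\le1+Y_i$, where $Y_i$ is a sum of independent variables in $[0,1]$. Its mean is at most $\mu$, because $\nu\kappa\le\nu'$. For $0<\theta\le1$ it follows that

$$\mathbb Ee^{\theta(Y_i-\mu)}\le e^{\mu(e^\theta-1-\theta)}\le e^{\mu\theta^2}.$$

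Jensen's inequality now gives

$$\mathbb E\max_i(Y_i-\mu)_+\le\frac{\log(d+1)}\theta+\mu\theta.$$

Choosing $\theta=\sqrt{\log(d+1)/\mu}$, we obtain

$$\mathbb E\big[\kappa(a^n)-\omega_n\big]\le\frac1\mu+2\sqrt{\frac{\log(d+1)}\mu}\le3\sqrt{\frac{\log(d+1)}\mu}.$$

Summing over $n$ completes the proof. ∎
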